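# Joint-Proximal Implicit Midpoint Langevin Sampling: Sharp Worst-Case Contraction and Stretched-Exponential Mixing on Flat Images

Claude

*Autonomous unpublished manuscript*

## Abstract

JP-IMLA is the unsmoothed variant of the preconditioned implicit midpoint Langevin sampler of Wang and Lu, who left its mixing rate open. We determine how good that rate can be when the proximal steps are exact. For a smooth strongly convex data term and a convex $G$-Lipschitz penalty, the kernel is a strict Wasserstein contraction at every step size $\delta$. Up to a factor of four, its worst-case contraction gap is the gap of the smooth problem times the Gaussian tail $\mathbb P(|Z|>G\sqrt{\delta/2})$.

Our main example is anisotropic total variation denoising of a constant image on a large periodic grid. We take the ideal preconditioner, noise level $\sigma$, penalty weight $\rho_{\rm TV}\ge1/\sigma$ and $\delta\ge1/10$. As $a=\sigma\rho_{\rm TV}\sqrt{\delta/2}\to\infty$, the per-pixel Wasserstein mixing time is $a^{\Theta(1)}$ for signals, $\exp(\Theta(a^{4/3}))$ for planar images, and $\exp(\Theta(a^2))$ for volumes. The planar exponent is that of the correlation length of the random field Ising model. Small planar images need $\exp(\Theta(a^2))$ steps, so enlarging the image speeds up the chain.

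## 1 Introduction

Bayesian imaging requires samples from posteriors $\pi\propto e^{-f-g}$, where $f$ is smooth and $g$ is a convex penalty with kinks, typically total variation (TV). Wang and Lu (2026) combine a fixed preconditioner $M$ with the implicit midpoint Langevin algorithm (IMLA) of Klatzer et al. (2024). After Moreau smoothing of $g$, their chain contracts at an explicit rate.

They also propose JP-IMLA, which omits the smoothing and which they report to be about 60 times cheaper per iteration. With $\tau=\delta/2$, its exact kernel $Q$ is

$$
X_{N+1}=-X_N+2\operatorname{prox}^M_{\tau(f+g)}\big(X_N+\sqrt\tau M^{-1/2}\xi_N\big),\qquad \xi_N\overset{\rm iid}\sim\mathcal N(0,I).\tag{1}
$$

For quadratic $f$ and $\ell_1$-composite $g$, they prove convergence to a unique invariant law. They leave open the rate, and uniqueness for other penalties. We ask how much of the smoothed theory can be carried over to $Q$.

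**A dead zone.** A kink of $g$ maps a whole region of inputs to one proximal point. In that region, (1) reflects the state and discards the noise. For a scalar kink, escape requires a Gaussian large deviation. For TV, the noise can also escape collectively, by outweighing the perimeter of a large set of pixels. The cheaper route sets the mixing time, and which route is cheaper depends on the dimension and size of the grid.

| Grid $(\mathbb Z/n\mathbb Z)^k$ | Side length | Mixing time |
|---|---|---|
| $k=1$ | $n\ge a^C$ | $a^{\Theta(1)}$ |
| $k=2$ | $3\le n\le\exp(ca^{4/3})$ | $\exp(\Theta(a^2))$ |
| $k=2$ | $n\ge\exp(Ca^{4/3})$ | $\exp(\Theta(a^{4/3}))$ |
| $k\ge3$ | $n\ge3$ | $\exp(\Theta(a^2))$ |

*Table 1. Per-pixel mixing time for TV denoising with constant data, under Assumption 2. The effective condition number is one in every row.*

**Contributions.** All results concern the exact kernel (1).

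1. **Sharp worst-case contraction (Theorem 3).** For smooth strongly convex $f$ and every convex Lipschitz $g$, the kernel contracts and has a unique invariant law. A scalar example attains our bound on the contraction gap within a factor of four.
2. **A resolution-free rate (Theorem 6).** For quadratic $f$ and anisotropic TV on a graph of bounded degree, we give a rate for every preconditioner that does not involve the number of pixels.
3. **Three mixing laws (Theorem 7, main result).** We prove the upper and lower bounds in Table 1. The freezing behind the lower bounds also occurs for noisy observations of images with small TV per pixel (Proposition 8).

**Related work.** The contraction theorems of Klatzer et al. (2024) and Wang and Lu (2026) require a Lipschitz gradient. Dobson et al. (2026) prove geometric ergodicity of IMLA for convex $C^2$ potentials under dissipativity and polynomial growth. Their rate is not explicit, and their proof uses a positive transition density, which $Q$ need not have. The weak damping of stiff modes by $\theta=1/2$ schemes is classical; see Vilmart (2015). Wang and Lu already observe that soft thresholding rules out pathwise strict contraction, and our scalar example quantifies their observation.

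Level sets of the TV denoiser are Ising ground states in an external field (Chambolle, 2005). The competition between a random field and perimeter goes back to Imry and Ma (1975). Ding and Wirth (2023) show that the planar zero-temperature correlation length at field strength $1/a$ is $\exp(\Theta(a^{4/3}))$. We use their lattice-animal estimate, which they trace to Leighton and Shor (1989) and Talagrand (2014).

Lemma 11 is a risk bound for TV denoising of the kind studied by Hütter and Rigollet (2016) and Zhang (2026), and we claim no novelty for it. Our contribution is the passage from such static estimates to two-sided mixing bounds for a chain whose invariant law is not explicit.

| Symbol | Meaning |
|---|---|
| $m_M,\ L_M,\ \kappa_{\rm eff}$ | Curvature bounds of $f$ in the $M$-norm, and their ratio $L_M/m_M$ |
| $\lambda_{\min},\ \lambda_{\max},\ \kappa_M$ | Extreme eigenvalues and condition number of $M$ |
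| $\rho_f,\ \rho_Q$ | Contraction factors without and with $g$ |
| $\nu$ | Invariant law of $Q$ |
| $a=\rho_{\rm TV}\sqrt{\tau/\lambda_{\min}}$ | TV threshold relative to the injected noise |
| $x^\circ$ | The image $x$ minus its spatial mean |

*Table 2. Notation.*

## 2 Background

### 2.1 Problem setup

Fix $M\succ0$. Write $\|v\|_M^2=v^\top Mv$, and let $W_2^M$ be the associated Wasserstein distance.

**Assumption 1 (Target).** In the $M$-norm on $\mathbb R^d$, $f$ is $m_M$-strongly convex and $L_M$-smooth, and $g$ is convex and $G$-Lipschitz.

The map $2\operatorname{prox}^M_{\tau f}-\mathrm{id}$ is Lipschitz in the $M$-norm with constant

$$
\rho_f=\max_{h\in\{m_M,L_M\}}\left|\frac{1-\tau h}{1+\tau h}\right|<1\tag{2}
$$

(Giselsson and Boyd, 2017; Wang and Lu, 2026, Appendix A.2). Let $\rho_Q$ be the least constant such that $W_2^M(\mu Q,\mu'Q)\le\rho_QW_2^M(\mu,\mu')$ for all $\mu,\mu'\in\mathcal P_2$. We call $1-\rho_Q^2$ the *contraction gap*. The change of variables $x\mapsto M^{1/2}x$, called whitening, reduces (1) to $M=I$.

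On a finite simple graph, let $\mathrm{TV}(x)=\sum_{\{i,j\}\text{ edge}}|x_i-x_j|$. Its subgradients at $x$ are the vectors

$$
s_i=\sum_{j\sim i}\theta_{ij},\qquad\theta_{ij}=-\theta_{ji}\in\operatorname{Sign}(x_i-x_j),\tag{3}
$$

where $\operatorname{Sign}(0)=[-1,1]$. They have mean zero, satisfy $\langle s,x\rangle=\mathrm{TV}(x)$, and belong to

$$
\mathcal K=\partial\mathrm{TV}(0)=\{s:\langle s,v\rangle\le\mathrm{TV}(v)\text{ for all }v\}.
$$

### 2.2 White noise against perimeter

For finite $A\subset\mathbb Z^k$, let $\partial A$ be its edge boundary and $z(A)=\sum_{i\in A}z_i$. With $\zeta$ a field of independent standard Gaussians, set

$$
\|z\|_B=\max_{\emptyset\ne A\subset B}\frac{|z(A)|}{|\partial A|},\qquad\Gamma_k(\ell)=\mathbb E\|\zeta\|_{\{0,\dots,\ell-1\}^k}.
$$

**Fact 1.** *For $\ell\ge7$, up to absolute constants, $\Gamma_1(\ell)\asymp\sqrt\ell$ and $\Gamma_2(\ell)\asymp(\log\ell)^{3/4}$.*

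Both $z(A)$ and $|\partial A|$ add over connected components, so the maximum is attained on a connected set. For $k=1$, the estimate follows from Doob's inequality and from taking $A$ to be the whole interval. For $k=2$, it is Theorem 1.6, Proposition 2.2 and equation (11) in the arXiv version of Ding and Wirth (2023).

## 3 The JP-IMLA Kernel

The point $p(w)=\operatorname{prox}^M_{\tau(f+g)}(w)$ is characterised by

$$
w=p+\tau M^{-1}\big(\nabla f(p)+s(w)\big),\qquad s(w)\in\partial g(p).\tag{4}
$$

Write $\Delta$ for the difference between values at two inputs. Monotonicity in (4) gives

$$
\langle\Delta w,\Delta p\rangle_M\ge(1+\tau m_M)\|\Delta p\|_M^2.\tag{5}
$$

The part of the input that the penalty does not absorb is

$$
b(w)=w-\tau M^{-1}s(w)=p(w)+\tau M^{-1}\nabla f(p(w)).
$$

This map is Lipschitz, hence differentiable almost everywhere.

**Proposition 2 (Contraction criterion).** *Under Assumption 1, suppose that*

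$$
\mathbb E\|\partial_vb(x+\sqrt\tau M^{-1/2}\xi)\|_M^2\ge q\|v\|_M^2\quad\text{for all }x,v.
$$

*Then $1-\rho_Q^2\ge q(1-\rho_f^2)$.*

*Proof.* Whiten. Since $p=\operatorname{prox}_{\tau f}\circ\,b$, monotonicity of $\partial g$ and (2) give

$$
\begin{aligned}
|2\Delta p-\Delta w|^2&=|\Delta w|^2-4\langle\Delta w-\Delta p,\Delta p\rangle\\
&\le|\Delta w|^2-4\langle\Delta b-\Delta p,\Delta p\rangle\\
&=|\Delta w|^2-|\Delta b|^2+|2\Delta p-\Delta b|^2\\
&\le|\Delta w|^2-(1-\rho_f^2)|\Delta b|^2.
\end{aligned}
$$

Thus $\mathsf R=2p-\mathrm{id}$ satisfies $|\partial_v\mathsf R|^2\le|v|^2-(1-\rho_f^2)|\partial_vb|^2$ almost everywhere. Updates from $x+v$ and $x$ with shared noise differ almost surely by $\int_0^1\partial_v\mathsf R(x+tv+\sqrt\tau\xi)\,dt$. By Jensen and Fubini, their mean squared distance is at most $(1-q(1-\rho_f^2))|v|^2$. Integrate over an optimal initial coupling. ∎

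## 4 The Mixing Theory of JP-IMLA

We proceed from general penalties to TV, and then to denoising. Appendix A contains the proofs.

### 4.1 Sharp worst-case contraction

**Theorem 3 (Lipschitz penalties).** *Fix $\delta>0$, and let $\beta=\mathbb P(|Z|>G\sqrt\tau)$ with $Z\sim\mathcal N(0,1)$.*

*(a) Under Assumption 1,*

$$
1-\rho_Q^2\ge\tfrac14\beta(1-\rho_f^2).
$$

*In particular, $Q$ has exactly one invariant probability law $\nu$, and $\nu\in\mathcal P_2$.*

*(b) Take $d=1$, $M=1$, $g(x)=G|x|$ and $f(x)=hx^2/2$, where $h$ attains the maximum in (2). Then*

$$
1-\rho_Q^2\le\beta(1-\rho_f^2).
$$

*Moreover, $Q^N(0,\{0\})\ge(1-\beta)^N$ for every $N$, although $\nu(\{0\})=0$.*

**Corollary 4 (Best step size).** *Fix $m_M,L_M,G$. Over the targets in Assumption 1, up to absolute constants,*

$$
\inf_{\delta>0}\ \sup_{f,g}\ \frac1{1-\rho_Q^2}\ \asymp\ \sqrt{\kappa_{\rm eff}}+\frac{G^2}{m_M}.
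$$

The accelerated contraction time $\sqrt{\kappa_{\rm eff}}$ therefore holds uniformly over this class exactly when $G^2\lesssim\sqrt{m_ML_M}$.

**Remark 5 (Preconditioning can hurt).** Let $\kappa\ge1$, $f=(x_1^2/\kappa+x_2^2)/2$, $g=|x_1|$ and $\delta=2$. With $M=I$, the contraction time is $O(\kappa)$. With $M=\nabla^2f$, we have $\kappa_{\rm eff}=1$ but $G=\sqrt\kappa$. A first coordinate started at zero then takes at least $e^{\kappa/2}$ steps on average to move.

### 4.2 A resolution-free rate for total variation

For TV, $G^2$ grows with the number of pixels, so Theorem 3 gives a gap exponentially small in $d$. Locality removes this loss.

**Theorem 6 (TV penalties).** *Let $f$ be strongly convex and quadratic, and let $g=\rho_{\rm TV}\mathrm{TV}$ on a graph of maximum degree $J\ge1$. For every $M\succ0$ and $\delta>0$,*

$$
1-\rho_Q^2\ge c_J\,(\kappa_{\rm eff}\kappa_M)^{-J-1}e^{-C_Ja^2}(1-\rho_f^2),\qquad a=\rho_{\rm TV}\sqrt{\tau/\lambda_{\min}},
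$$

*where $c_J,C_J>0$ depend only on $J$.*

This covers the deconvolution model of Wang and Lu for arbitrary data. The next theorem shows that the power $a^2$ cannot be lowered in general.

### 4.3 Three mixing laws for denoising

**Assumption 2 (Denoising).** The graph is $(\mathbb Z/n\mathbb Z)^k$, with $n\ge3$ and $d=n^k$, and

$$
f(x)=\frac{|x-y|^2}{2\sigma^2},\qquad g=\rho_{\rm TV}\mathrm{TV},\qquad M=\nabla^2f.
$$

Further, $\delta\ge1/10$, $\sigma\rho_{\rm TV}\ge1$, and $a=\sigma\rho_{\rm TV}\sqrt\tau$ exceeds a sufficiently large constant $a_0(k)$.

Define the per-pixel mixing time

$$
T=\min\Big\{N:\ W_2^M(\mu Q^N,\nu)\le\tfrac14\sqrt d\ \text{ whenever }\int\|x-y\|_M^2\,d\mu\le d\Big\},
$$

and set

$$
\Lambda=\Lambda_k(a)=\begin{cases}\log a,&k=1,\\a^{4/3},&k=2,\\a^2,&k\ge3.\end{cases}
$$

**Theorem 7 (Flat images).** *Under Assumption 2, let $y$ be constant. There are $c,C>0$, depending only on $k$, such that the following hold.*

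*(a) For every $n\ge3$, $T\ge e^{c\Lambda}$.*

*(b) If $k\ge3$ or $n\ge e^{C\Lambda}$, then $T\le e^{C\Lambda}$. More precisely, for all $\mu\in\mathcal P_2$, $N\ge0$ and $\varepsilon\in(0,1)$,*

$$
W_2^M(\mu Q^N,\nu)^2\le\exp\big(-N\varepsilon^{84}e^{-C\Lambda}\big)\,W_2^M(\mu,\nu)^2+\varepsilon^2d.\tag{6}
$$

*(c) If $k=2$ and $n\le\exp(ca^{4/3})$, then $e^{ca^2}\le T\le e^{Ca^2}$.*

By (6), the same orders hold when the accuracy $1/4$ is replaced by any value in $[e^{-\Lambda},1/4]$. The power $84$ is not optimised.

*Why $4/3$.* Fact 1 says that noise first overcomes the TV penalty on boxes of side $\exp(\Theta(a^{4/3}))$. Smaller boxes are flattened, which gives the lower bound. For the upper bound, we show that level lines at the critical scale have corners. At a corner, the four TV forces on a pixel can cancel, so the pixel can be detached from its neighbours at probability cost $e^{-O(a^{4/3})}$. Concentration shows that almost every pixel retains such a chance given the current state, and detached pixels contract.

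**Proposition 8 (Freezing with noisy data).** *Under Assumption 2, let $\delta\le2$. Let $y=x^\star+\sigma\zeta$, where $x^\star$ is any fixed image and $\zeta\sim\mathcal N(0,I)$ is independent of the algorithm's noise. If $X_0=y$, then for some $c=c(k)>0$,*

$$
\frac{\mathbb E\big|\big(X_N-x^\star-(-1)^N\sigma\zeta\big)^\circ\big|^2}{\sigma^2d}\le N\left(e^{-c\Lambda}+\frac{4\delta\rho_{\rm TV}\mathrm{TV}(x^\star)}d\right).
$$

**Remark 9 (Reconstruction error can hide the freezing).** If $\mathrm{TV}(x^\star)=O(n^{k-1})$, as for a piecewise constant image with regular edges, the last term vanishes as $n\to\infty$. The chain then alternates approximately between $x^\star+\sigma\zeta$ and $x^\star-\sigma\zeta$ for $e^{c\Lambda/2}$ steps, up to spatial means. The average of two consecutive iterates reconstructs $x^\star$ well, while each iterate retains essentially all of the observation noise.

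## 5 Conclusion

Under Assumption 1, the exact joint-proximal kernel always mixes geometrically, but the smooth rate must be discounted by a Gaussian tail in the worst case. For TV denoising of large flat planar images, collective fluctuations reduce this exponential cost to a stretched exponential with exponent exactly $4/3$. The smoothed kernel of Wang and Lu, at fixed step and smoothing parameters, has a contraction bound independent of the TV weight. No such bound holds for $Q$.

**Limitations.** We study convergence to $\nu$ and do not bound the bias between $\nu$ and $\pi$. Truncated ADMM defines a different process, so we make no claim about the experiments of Wang and Lu. The upper bounds in Theorem 7(b) for $k\le2$ use constant data. For general data, we prove only the rate in Theorem 6. The constants in the upper and lower exponents of Theorem 7 are not matched.

## A Full Proofs from Section 4

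### A.1 Proof of Theorem 3 and Corollary 4

**Step 1 (Reduction to a line).** Whiten, and put $\alpha=G\sqrt\tau$. Fix $x$ and a unit vector $v$. Write $\xi=Zv+\xi^\perp$ and condition on $\xi^\perp$. The Lipschitz function

$$
\chi(z)=\tau^{-1/2}\big\langle v,\ b(x+\sqrt\tau(zv+\xi^\perp))-x\big\rangle
$$

satisfies $|\chi(z)-z|\le\alpha$, because $|s(w)|\le G$. Also $\chi'=\langle v,\partial_vb\rangle$ almost everywhere. By Proposition 2, it suffices to prove $\mathbb E\chi'(Z)^2\ge\beta/4$.

**Step 2 (A weighted inequality).** Let $\phi$ be the standard normal density, and set

$$
\psi(z)=\phi(\max\{|z|,\alpha\})=\int_\alpha^\infty\mathbf 1_{\{|z|\le t\}}\,t\phi(t)\,dt.
$$

By Fubini,

$$
\int\chi'\psi=\int_\alpha^\infty(\chi(t)-\chi(-t))\,t\phi(t)\,dt\ge2\int_\alpha^\infty(t-\alpha)t\phi(t)\,dt=\beta.
$$

For $0\le t\le\alpha$, we have $\alpha t-t^2/2\ge\alpha t/3+t^2/18$. Hence

$$
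\int\frac{\psi^2}\phi=\beta+2\phi(\alpha)\int_0^\alpha e^{-\alpha t+t^2/2}\,dt\le\beta+2\int_0^\infty\phi(\alpha+t/3)\,dt=4\beta.
$$

Cauchy–Schwarz gives $\beta^2\le4\beta\,\mathbb E\chi'(Z)^2$, as required.

Since $p$ is Lipschitz, $Q$ preserves $\mathcal P_2$. Banach's theorem gives an invariant $\nu\in\mathcal P_2$, with $Q^N(x,\cdot)\to\nu$ for every $x$. Test this convergence against a bounded continuous function and integrate in $x$ against any invariant probability law. Dominated convergence shows that this law equals $\nu$. This proves (a).

**Step 3 (The example).** In (b),

$$
p(w)=\frac{\operatorname{sign}(w)(|w|-\tau G)_+}{1+\tau h}.
$$

The update is nondecreasing in $\xi$, so shared noise is an optimal coupling of $Q(x,\cdot)$ and $Q(0,\cdot)$. As $x\to0$, the difference of the updates divided by $x$ tends to $-1$ if $|\xi|<\alpha$, and to $(1-\tau h)/(1+\tau h)$ if $|\xi|>\alpha$. This quotient is bounded by one in absolute value. Thus $\rho_Q^2\ge1-\beta+\beta\rho_f^2$.

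Finally, $Q(0,\{0\})=1-\beta$, and $Q(x,\{0\})=0$ for $x\ne0$. This gives the holding probability. It also gives $\nu(\{0\})=(1-\beta)\nu(\{0\})$, so $\nu(\{0\})=0$.

**Step 4 (Optimising the step).** By (2), $(1-\rho_f^2)^{-1}\asymp\max\{(\tau m_M)^{-1},\tau L_M\}$. The supremum in Corollary 4 is therefore of order

$$
\beta^{-1}\max\{(\tau m_M)^{-1},\tau L_M\}.
$$

This is at least $\sqrt{\kappa_{\rm eff}}$. It is also at least $G^2/m_M$, since $\tau G^2\beta\le1$ by Chebyshev's inequality. The choice $\tau=\min\{(m_ML_M)^{-1/2},G^{-2}\}$ attains the larger of these bounds up to a constant. ∎

### A.2 Proof of Theorem 6

We use a Gaussian form of the local modification argument from percolation theory.

**Lemma 10 (Local modification).** *Let $P$ be the orthogonal projection onto a subspace $S$ of dimension at most $j$, and let $r_0\in(0,1]$. Let $\mathcal A,\mathcal B$ be Borel sets. Suppose that for every $z\in\mathcal A$ there is $z'\in z+S$ with $|Pz'|\le R$ whose open $r_0$-ball lies in $\mathcal B$. Then, for $\xi\sim\mathcal N(0,I)$,*

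$$
\mathbb P(\xi\in\mathcal B)\ge c_jr_0^je^{-(R+1)^2/2}\,\mathbb P(\xi\in\mathcal A).
$$

*Proof.* Condition on $(I-P)\xi$. Every fibre meeting $\mathcal A$ contains an $r_0$-ball that lies in $\mathcal B$ and on which $|P\xi|\le R+1$. This ball has conditional probability at least $c_jr_0^je^{-(R+1)^2/2}$. Integrate over the fibres. ∎

**Step 1 (Isolated pixels contract).** Let $w=x+\sqrt\tau M^{-1/2}\xi$. Call pixel $i$ *isolated* if $p_i(w)\ne p_j(w)$ for all $j\sim i$. By (3), $s_i$ is then constant near $w$, so $(M\partial_vb)_i=(Mv)_i$. Suppose that for every $x$, each pixel is isolated with probability at least $q_0$. Then

$$
\mathbb E\|\partial_vb\|_M^2\ge\frac{\mathbb E|M\partial_vb|^2}{\lambda_{\max}}\ge\frac{q_0|Mv|^2}{\lambda_{\max}}\ge\frac{q_0}{\kappa_M}\|v\|_M^2.\tag{7}
$$

**Step 2 (Isolating a pixel).** Put $H=\nabla^2f$ and $\gamma=\sqrt\tau/((1+\tau L_M)\sqrt{\lambda_{\max}})$. Fix $i$ and $w$, and choose edge variables $\theta$ representing $s(w)/\rho_{\rm TV}$ as in (3).

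Among the $J+1$ numbers $p_i,p_i+2\gamma,\dots,p_i+2J\gamma$, some number $t$ is at distance at least $\gamma$ from every neighbouring value. Replace $p_i$ by $t$ to obtain $p'$. Set $\theta'_{ij}=\operatorname{sign}(t-p_j)$ on the edges at $i$, and leave the other edge variables unchanged. By (4), $p'=p(w')$, where

$$
w'-w=(t-p_i)(I+\tau M^{-1}H)e_i+\tau\rho_{\rm TV}M^{-1}\sum_{j\sim i}(\theta'_{ij}-\theta_{ij})(e_i-e_j).
$$

The corresponding noise change $\xi'-\xi=\tau^{-1/2}M^{1/2}(w'-w)$ lies in a fixed subspace $S$ of dimension at most $J+1$. Its length is at most $2J+3Ja$.

**Step 3 (Probability of isolation).** Let $r_0=(2\kappa_{\rm eff}\sqrt{\kappa_M})^{-1}$. By (5), changing $\xi'$ by less than $r_0$ changes each coordinate of $p'$ by less than

$$
\frac{\sqrt\tau\,r_0}{(1+\tau m_M)\sqrt{\lambda_{\min}}}\le\frac\gamma2.
$$

Pixel $i$ therefore stays isolated. Apply Lemma 10 to $\mathcal A=\{|P\xi|^2\le2(J+1)\}$, which has probability at least $1/2$. We may take

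$$
q_0=c_J(\kappa_{\rm eff}\sqrt{\kappa_M})^{-J-1}e^{-C_Ja^2}.
$$

Now use (7), Proposition 2 and $1+(J+1)/2\le J+1$. ∎

### A.3 Lower bounds in Theorem 7, and proof of Proposition 8

**Conventions.** From here on, Assumption 2 holds and constants depend only on $k$. Divide all images by $\sigma$. Then $M=I$, $1/20\le\tau\le a^2$, and (4) becomes

$$
w+\tau y=(1+\tau)p+a\sqrt\tau\,s,\qquad s\in\partial\mathrm{TV}(p).\tag{8}
$$

When $y$ is constant, we translate so that $y=0$. Define the nonincreasing function

$$
\mathcal R(t)=d^{-1}\,\mathbb E\operatorname{dist}(\zeta^\circ,t\mathcal K)^2.
$$

**Lemma 11 (Surviving noise).** *For large $t$ and all $n\ge3$, $\mathcal R(t)\le e^{-c\Lambda_k(t)}$. If $k=2$ and $n\le\exp(ct^{4/3})$, then $\mathcal R(t)\le e^{-ct^2}$.*

*Proof.* **Case $k\ge3$.** We use the pseudoinverse of the gradient, as in Hütter and Rigollet (2016). Let $D$ be the edge-difference matrix and $\vartheta=D(D^\top D)^+\zeta$, so that $D^\top\vartheta=\zeta^\circ$. By symmetry, all $kd$ Gaussian coordinates of $\vartheta$ have variance

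$$
\frac{\operatorname{tr}(D^\top D)^+}{kd}\le\frac1{kd}\sum_{0\ne j\in\mathbb Z^k\cap(-n/2,n/2]^k}\frac{n^2}{16|j|^2}\le C.
$$

Clipping $\vartheta$ to $[-t,t]$ and applying $D^\top$ gives a point of $t\mathcal K$. Since $\|D\|^2\le4k$,

$$
\mathcal R(t)\le4k^2\,\mathbb E(|\vartheta_e|-t)_+^2\le Ce^{-ct^2}.
$$

**Case $k\le2$.** For an integer $\ell\le n$, partition the torus into boxes whose sides lie in $[\ell,2\ell)$. Regard each box $B$ as a subset of $\mathbb Z^k$. Let $\partial_BA$ consist of the boundary edges of $A$ with both endpoints in $B$. If $A\subset B$ and $|A|\le|B|/2$, then

$$
|A|\le C\ell|\partial_BA|,\qquad|\partial A|\le C|\partial_BA|.\tag{9}
$$

For the first bound, join each point of $A$ to each point of $B\setminus A$, changing one coordinate at a time. Each such path crosses $\partial_BA$, and each edge lies on at most $C\ell^{k+1}$ paths. For the second, each coordinate line of $B$ meeting $A$ contributes at most two edges to $\partial A\setminus\partial_BA$. Such a line either contains an edge of $\partial_BA$ or lies in $A$. At most $k|A|/\ell$ lines lie in $A$, so the second bound follows from the first.

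Let $\bar\zeta_B$ be the mean of $\zeta$ on $B$. It satisfies $|\bar\zeta_B|\le C\|\zeta\|_B/\ell$. Applying (9) to the smaller of $A$ and $B\setminus A$ gives

$$
|(\zeta-\bar\zeta_B)(A)|\le C_0\|\zeta\|_B\,|\partial_BA|\qquad\text{for all }A\subset B.
$$

Call $B$ *good* if $C_0\|\zeta\|_B\le t$, and put $z=\sum_{B\text{ good}}(\zeta-\bar\zeta_B)\mathbf 1_B$. For any image $v$, integrating the last bound over the level sets of $v$ gives $\langle z,v\rangle\le t\,\mathrm{TV}(v)$. Thus $z\in t\mathcal K$.

The difference $\zeta^\circ-z$ is the orthogonal sum of the centred box means and the fluctuations in bad boxes. By Cauchy–Schwarz,

$$
\mathcal R(t)\le\frac{\#\{\text{boxes}\}-1}d+\sqrt3\,\max_B\mathbb P(B\text{ is bad})^{1/2}.
$$

The first term is at most $\ell^{-k}$, and it vanishes if $\ell=n$.

For $k=1$, take $\ell=\min\{n,\lceil t\rceil\}$. Fact 1 and Markov's inequality give $\mathbb P(B\text{ is bad})\le Ct^{-1/2}$.

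For $k=2$, take $\ell=\min\{n,\lceil\exp(c_1t^{4/3})\rceil\}$. Fact 1 gives $C_0\mathbb E\|\zeta\|_B\le t/2$ when $c_1$ is small. The norm $\|\cdot\|_B$ is $1$-Lipschitz because $|A|^{1/2}\le|\partial A|$. Gaussian concentration gives $\mathbb P(B\text{ is bad})\le e^{-ct^2}$. Both assertions follow. ∎

**Lemma 12 (Distance from an alternating orbit).** *For any reference image $x^\star$, define*

$$
\begin{aligned}
V_N&=\big(X_N-x^\star-(-1)^N(X_0-x^\star)\big)^\circ,\\
\omega_N&=(-1)^N(X_0-x^\star)+\tau(y-x^\star)+\sqrt\tau\xi_N.
\end{aligned}
$$

*If each $\omega_N/\sqrt\tau$ has law $\mathcal N(0,v_N^2I)$ with $0<v_N\le5$, then*

$$
\mathbb E|V_N|^2\le N\big(25d\,\mathcal R(a/5)+8a\sqrt\tau\,\mathrm{TV}(x^\star)\big).\tag{10}
$$

*Proof.* Let $p$ be the proximal point at step $N$, and put $\tilde p=(p-x^\star)^\circ$. Then $V_{N+1}=-V_N+2\tilde p$, and (8) gives

$$
V_N+\omega_N^\circ=(1+\tau)\tilde p+a\sqrt\tau\,s.
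$$

With $e=\operatorname{dist}(\omega_N^\circ,a\sqrt\tau\,\mathcal K)$, we have

$$
\begin{aligned}
\langle\omega_N^\circ,\tilde p\rangle&\le a\sqrt\tau\,\mathrm{TV}(\tilde p)+e|\tilde p|,\\
\langle s,\tilde p\rangle&\ge\mathrm{TV}(p)-\mathrm{TV}(x^\star)\ge\mathrm{TV}(\tilde p)-2\mathrm{TV}(x^\star).
\end{aligned}
$$

Consequently,

$$
\begin{aligned}
|V_{N+1}|^2-|V_N|^2&=4|\tilde p|^2-4\langle V_N,\tilde p\rangle\\
&\le-4\tau|\tilde p|^2+4e|\tilde p|+8a\sqrt\tau\,\mathrm{TV}(x^\star)\\
&\le e^2/\tau+8a\sqrt\tau\,\mathrm{TV}(x^\star).
\end{aligned}
$$

By scaling, $\mathbb Ee^2/\tau=v_N^2d\,\mathcal R(a/v_N)\le25d\,\mathcal R(a/5)$. Sum from $V_0=0$. ∎

**Lower bounds in Theorem 7.** Take $x^\star=y=0$, and consider the starts $X_0=0$ and $X_0\sim\mathcal N(0,I)$. Both are allowed in the definition of $T$, and both have $v_N^2\le1+1/\tau\le21$.

Put $\epsilon_T=5\sqrt{Td\,\mathcal R(a/5)}$. By (10), the quantity $(\mathbb E|X_T^\circ|^2)^{1/2}$ is at most $\epsilon_T$ for the first start and at least $\sqrt{d-1}-\epsilon_T$ for the second. This quantity is $1$-Lipschitz in $W_2$, and both laws lie within $\sqrt d/4$ of $\nu$. Hence

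$$
\sqrt{d-1}-2\epsilon_T\le\tfrac12\sqrt d.
$$

Since $d\ge3$, we obtain $T\ge c/\mathcal R(a/5)$. Lemma 11 proves (a) and the lower bound in (c). The statistic used here is even, so the obstruction goes beyond the alternation of signs. ∎

**Proof of Proposition 8.** Here $\omega_N=((-1)^N+\tau)\zeta+\sqrt\tau\xi_N$. For $1/20\le\tau\le1$, we have $v_N^2\le\tau^{-1}+3+\tau\le25$. Apply (10) and Lemma 11, and undo the scaling by $\sigma$. ∎

### A.4 Upper bounds in Theorem 7

Let $y=0$, $u=\operatorname{prox}_{a\mathrm{TV}}$ and $r=\mathrm{id}-u$. Both maps are odd and $1$-Lipschitz, and $r(W)\in a\,\partial\mathrm{TV}(u(W))$. By (8), the rescaled chain $Y_N=X_N/\sqrt\tau$ satisfies

$$
Y_{N+1}=-Y_N+\frac2{1+\tau}\,u(Y_N+\xi_N).\tag{11}
$$

Let $X\sim\nu$, $Y=X/\sqrt\tau$ and $W=Y+\xi$, with $\xi$ independent of $Y$. By uniqueness of $\nu$, these fields are invariant in law under grid translations and a global sign change. In particular, $X$, $u(W)$ and $r(W)$ are centred.

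The next lemma extends to $Q$ a Lipschitz-in-the-noise argument that Wang and Lu use for smooth potentials.

**Lemma 13 (Concentration).** *We have $\mathbb E|X|^2\le d$. If $\Psi$ is a $1$-Lipschitz function of $Y$ or of $W$, then for $t\ge0$,*

$$
\operatorname{Var}\Psi\le21,\qquad\mathbb P(\Psi-\mathbb E\Psi\ge t)\le e^{-t^2/42}.
$$

*Proof.* For two runs with different noises, (5) gives

$$
|\Delta X_{N+1}|^2-|\Delta X_N|^2\le-4\tau|\Delta p|^2+4\sqrt\tau\langle\Delta\xi_N,\Delta p\rangle\le|\Delta\xi_N|^2.
$$

From $X_0=0$, the iterate $X_N$ is thus a $1$-Lipschitz function of its Gaussian inputs. Both $Y_N$ and $Y_N+\xi_N$ are $\sqrt{21}$-Lipschitz functions of them. Gaussian concentration gives $\mathbb Ee^{t(\Psi-\mathbb E\Psi)}\le e^{21t^2/2}$ at finite $N$, for all real $t$. This passes to the $W_2$ limit by Fatou's lemma and implies the two bounds. The same argument gives $\operatorname{Var}X_i\le1$. ∎

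In particular, every start in the definition of $T$ has $W_2(\mu,\nu)\le2\sqrt d$.

Here $\kappa_{\rm eff}=\kappa_M=1$ and $1-\rho_f^2=4\tau/(1+\tau)^2\ge c/a^2$. Theorem 6 gives $1-\rho_Q^2\ge e^{-Ca^2}$. This proves (b) for $k\ge3$ and the upper bound in (c).

It remains to prove (b) for $k\in\{1,2\}$. By Fact 1, choose $7\le\ell\le e^{C\Lambda}$ with $\Gamma_k(\ell)\ge2a+1$. The hypothesis on $n$ allows us to assume $n\ge2\ell$. We abbreviate $u(W)$ and $r(W)$ to $u$ and $r$.

**Step 1 (Mixed differences survive).** Define

$$
\square_\ell x(v)=\sum_{j\in\{0,1\}^k}(-1)^{k-j_1-\dots-j_k}\,x(v+\ell j),\qquad B=\{0,\dots,\ell-1\}^k.
$$

On $B$, the field $\square_\ell\xi$ is white noise of variance $2^k$. Since $Y$ is centred and independent of $\xi$, Jensen's inequality gives $\mathbb E\|\square_\ell W\|_B\ge2^{k/2}\Gamma_k(\ell)$. Since $r\in a\mathcal K$, we have $\|\square_\ell r\|_B\le2^ka$. Therefore

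$$
\mathbb E\|\square_\ell u\|_B\ge2^{k/2}(2a+1)-2^ka\ge1.
$$

Now $\|z\|_B\le\sum_{v\in B}|z(v)|$, and each $\square_\ell u(v)$ is a sum of $\ell^k$ values of $\square_1u$. Translation invariance yields

$$
\mathbb E|\square_1u(0)|\ge\ell^{-2k}.\tag{12}
$$

**Step 2 (Corners leave a gap).** Order the values of $u$ at the $2k$ neighbours of $i$ as $u_{(1)}\le\dots\le u_{(2k)}$, and put $\operatorname{gap}_i=u_{(k+1)}-u_{(k)}$. We claim that if $|r_i|<2a$ throughout the cell $\{0,1\}^k$, then

$$
|\square_1u(0)|\le2\sum_{i\in\{0,1\}^k}\operatorname{gap}_i.\tag{13}
$$

Indeed, $\square_1u(0)=\int\square_1\mathbf 1_{\{u>t\}}(0)\,dt$, and the integrand has absolute value at most $2$. When it is nonzero, some corner $i$ of the cell is on the opposite side of level $t$ from all its $k$ neighbours in the cell. This is immediate for $k=1$. For $k=2$, the patterns with nonzero integrand have one corner, three corners, or two diagonal corners above $t$, and each pattern contains such an $i$.

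If $i$ were on the opposite side from at least $k+1$ of its $2k$ neighbours, (3) would give $|r_i|\ge a((k+1)-(k-1))=2a$. So exactly $k$ neighbours of $i$ exceed $t$. The set of such $t$ has length $\operatorname{gap}_i$, which proves (13).

Let $R=C_1\sqrt\Lambda$. Let $\mathcal G$ be the event that $|u_j|,|r_j|,|\xi_j|\le R$ at each of the at most twelve pixels in or adjacent to the cell. Lemma 13 gives

$$
\mathbb P(\mathcal G^c)\le72e^{-R^2/42},\qquad\mathbb E|\square_1u(0)|^2\le336.
$$

Choose $C_1$ so large that Cauchy–Schwarz gives $\mathbb E[|\square_1u(0)|\mathbf 1_{\mathcal G^c}]\le\ell^{-2k}/2$. Since $\Lambda=o(a^2)$, we have $R<2a$ for $a\ge a_0$, so (13) holds on $\mathcal G$.

Set $\gamma=\ell^{-2k}/128$. By (12) and (13), some fixed corner $i$ has $\mathbb E[\operatorname{gap}_i\mathbf 1_{\mathcal G}]\ge8\gamma$. Since $\operatorname{gap}_i\le2R$ on $\mathcal G$,

$$
\mathbb P\big(\mathcal G\cap\{\operatorname{gap}_i\ge4\gamma\}\big)\ge2\gamma/R.\tag{14}
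$$

**Step 3 (Moving the pixel into the gap).** Define the closed set of inputs

$$
\mathcal I_i=\{w:\ |u_i(w)-u_j(w)|\ge\gamma\text{ for all }j\sim i\}.
$$

On the event in (14), let $t$ be the midpoint of the gap. Choose edge variables $\theta$ representing $r/a$ as in (3), and put $\theta'_{ij}=\operatorname{sign}(t-u_j)$ for $j\sim i$.

Half of these new signs are positive, so $\sum_j\theta'_{ij}=0$. By monotonicity of $\operatorname{Sign}$, the differences $\theta'_{ij}-\theta_{ij}$ are all nonnegative or all nonpositive. Hence

$$
a\sum_{j\sim i}|\theta'_{ij}-\theta_{ij}|=|r_i|\le R.
$$

This is the gain over Appendix A.2, where changing the edge variables cost order $a$. Set

$$
W'=W+(t-u_i)e_i+a\sum_{j\sim i}(\theta'_{ij}-\theta_{ij})(e_i-e_j).
$$

By the optimality condition, $u(W')$ is $u$ with its $i$th value replaced by $t$. This value is at least $2\gamma$ from all its neighbours, so the ball of radius $\gamma/2$ about $W'$ lies in $\mathcal I_i$.

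The change $W'-W$ has length at most $4R$ and is supported on $i$ and its neighbours. On these at most five coordinates, $\xi'=W'-Y$ has norm at most $7R$. Apply Lemma 10 conditionally on $Y$, and then use (14):

$$
\mathbb P(W\in\mathcal I_i)\ge c\gamma^5e^{-(7R+1)^2/2}\,\frac\gamma R\ge e^{-C\Lambda}.\tag{15}
$$

By translation invariance, (15) holds for every pixel.

**Step 4 (Conditioning on the state).** The average bound (15) could still be carried by rare states $Y$. To exclude this, put

$$
F_i(x)=\mathbb P(x+\xi\in\mathcal I_i),\qquad h_i=\sqrt{2\log(1/F_i)}.
$$

The set $\mathcal I_i$ has positive measure and misses a neighbourhood of zero. Thus $F_i$ is smooth and takes values in $(0,1)$.

We claim that $h_i$ is $1$-Lipschitz, a form of the gradient estimate of Hamilton (1993). Let $v=\nabla\log F_i(x)=\mathbb E[\xi\mid x+\xi\in\mathcal I_i]$. By Jensen's inequality,

$$
e^{|v|^2}\le\mathbb E[e^{\langle v,\xi\rangle}\mid x+\xi\in\mathcal I_i]\le e^{|v|^2/2}/F_i(x).
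$$

So $|v|\le h_i(x)$, and $|\nabla h_i(x)|=|v|/h_i(x)\le1$.

Write $\bar h=\mathbb Eh_i(Y)$. Lemma 13 and (15) give

$$
e^{-C\Lambda}\le\mathbb Ee^{-h_i(Y)^2/2}\le e^{-\bar h^2/8}+\mathbb P(h_i(Y)\le\bar h/2)\le2e^{-\bar h^2/168}.
$$

Hence $\bar h^2\le C_2\Lambda$. For $\eta\in(0,1)$, Lemma 13 also gives $h_i(Y)\le\bar h+\sqrt{42\log(1/\eta)}$ with probability at least $1-\eta$. Therefore

$$
\mathbb P\big(F_i(Y)<\eta^{42}e^{-C_2\Lambda}\big)\le\eta.\tag{16}
$$

**Step 5 (Coupling).** Run a stationary copy $Y$ of (11) and an arbitrary copy $\widetilde Y$ with shared noise. At a given step, put $U=\widetilde Y-Y$ and $\Delta u=u(W+U)-u(W)$. Since $\langle U,\Delta u\rangle\ge|\Delta u|^2$, the next difference $U'$ satisfies

$$
|U'|^2\le|U|^2-\frac{4\tau}{(1+\tau)^2}|\Delta u|^2.\tag{17}
$$

Let $\mathcal E_i=(\Delta u_i)^2+\sum_{j\sim i}(\Delta u_j)^2$, so that $\sum_i\mathcal E_i\le5|\Delta u|^2$. We have $U_i=\Delta u_i+\Delta r_i$ and $|\Delta r_i|\le8a$. This gives two lower bounds.

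- If $|U_i|\ge16a$, then $\mathcal E_i\ge U_i^2/4$.
- Suppose $|U_i|<16a$ and $W\in\mathcal I_i$. If $\mathcal E_i<\gamma^2/4$, none of the edge signs at $i$ changes, so $\Delta r_i=0$ and $\mathcal E_i\ge U_i^2$. Otherwise, $\mathcal E_i\ge\gamma^2/4\ge(\gamma/(32a))^2U_i^2$.

Set $q=(\gamma/(32a))^2\eta^{42}e^{-C_2\Lambda}$. The fresh noise is independent of $(Y,U)$. Hence $\mathbb E[\mathcal E_i\mid Y,U]\ge qU_i^2$, except possibly when $|U_i|<16a$ and the event in (16) occurs. Thus

$$
\mathbb E\mathcal E_i\ge q\big(\mathbb EU_i^2-256a^2\eta\big).
$$

With $q'=4\tau q/(5(1+\tau)^2)$, inequality (17) gives

$$
\mathbb E|U'|^2\le(1-q')\,\mathbb E|U|^2+256q'a^2\eta d.
$$

Choose $\eta=\varepsilon^2/(256a^2\tau)$. Since $1/20\le\tau\le a^2$, $\gamma\ge e^{-C\Lambda}$ and $\Lambda\ge\log a$, we have $q'\ge\varepsilon^{84}e^{-C\Lambda}$. Start from an optimal coupling, iterate, and multiply by $\tau$ to obtain (6).

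Finally, take $\varepsilon=1/8$ and use $W_2(\mu,\nu)\le2\sqrt d$. This gives $T\le e^{C\Lambda}$ and completes the proof of Theorem 7. ∎
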